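# Learning pure interactions from kernel quantile gradients: Sharp sample size exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, He and Wang select the covariates acting on a conditional distribution by fitting kernel quantile regressions and thresholding the norms of the fitted gradients, with the empirical norm standing in for the $\mathcal L^2$-norm. This paper asks what the substitution costs, and finds that it brings a polynomial gain. For pure $k$-way interactions among $p$ binary covariates, we determine the exact exponent of the sample size at which each norm starts to work. The $\mathcal L^2$-norm needs about $p^{4k/5}$ observations, whereas the empirical norm needs about $p^{2k/3}$. The results cover the check loss under a gap condition suited to discrete responses, and the squared loss without that condition. Earlier guarantees for kernel gradient methods need at least $p^{k-1}$ observations.

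**MSC2020 subject classifications:** Primary 62G08, 68Q32; secondary 62J07.

**Keywords and phrases:** Conditional distribution, empirical norm, interaction, phase transition, RKHS.

## 1. Introduction

Variable selection is especially difficult when the covariates act only jointly, because marginal screening then sees nothing. Chen, He and Wang [1] proposed a method that does not rely on marginal association. It fits kernel quantile regressions at several levels, differentiates the fits, and keeps the covariates with large gradients. Importance is defined by the $\mathcal L^2$-norm of a gradient. Since the design distribution is unknown, the algorithm uses the empirical norm on the training sample, and the theory treats the difference as an error.

This paper asks how many observations the method needs to find a pure $k$-way interaction, and whether it would need fewer if the $\mathcal L^2$-norm were available. We answer both questions for uniform binary covariates, keeping the dual program, the Gaussian kernel and the bandwidth rule of [1]. With $n\approx p^a$, the critical values of $a$ for the $\mathcal L^2$-norm and the empirical norm are

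$$
a_{\rm pop}(k)=\frac{4k-1+\lfloor(4k-1)/5\rfloor}{6},\qquad
a_{\rm emp}(k)=\min\left\{a_{\rm pop}(k),\ \frac{2k+1+\lfloor(2k+1)/3\rfloor}{4}\right\}. \tag{1.1}
$$

TABLE 1. *The critical exponents.*

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $a_{\rm pop}$ | 4/3 | 13/6 | 3 | 11/3 | 9/2 | 16/3 | 23/3 | 47/3 |
| $a_{\rm emp}$ | 4/3 | 13/6 | 3 | 7/2 | 17/4 | 5 | 7 | 27/2 |

There are four contributions. (i) Above the critical exponent, a data-driven threshold recovers the active set exactly, although the fitted functions are asymptotically constant. (ii) Below it, a positive fraction of the noise covariates outrank every active one, so no threshold works. (iii) For every $k\ge5$, the empirical norm has a strictly smaller exponent than the norm it replaces, and we identify the term responsible. (iv) For local sample sizes between $p^{k/2+1}$ and $p^{k-1}$, we find the exact cost of the divide-and-conquer scheme of [1].

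### 1.1. Related works

Gradient-based selection in a reproducing kernel Hilbert space (RKHS) is studied in [9, 4, 1], where selection guarantees are derived from estimation guarantees. That route cannot reach our sample sizes. For example, the constant in [1, Theorem 2] contains the squared RKHS norm of the true quantile function, which is at least of order $p^k$ for a $k$-way product. The accompanying rate is no faster than $n^{-1/16}$.

In high dimension, a kernel matrix behaves like a low-degree polynomial part plus a multiple of the identity [2, 3, 7]. As a result, kernel ridge regression needs about $p^k$ observations to predict a component of degree $k$. We borrow this decomposition.

The closest work is that of Zhu, Davis, Drusvyatskiy and Fazel [12], on ridge regression with inner-product kernels on the hypercube. They expand the empirical gradient norm with an error of order $1/p$, which detects a pure $k$-way interaction when $a>k-1/2$. They also observe that the derivative of the fitted RKHS norm with respect to a coordinate weight carries a stronger signal. Adding this second statistic lowers their requirement to $a>k-1$. Their later paper [13] recovers a subspace from those components of the target that the fit has already learned.

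These papers allow more general targets than ours and give sufficient conditions for the squared loss. Both exponents in (1.1) are below $k-1/2$ for all $k\ge2$, and below $k-1$ for $k\ge5$, by a margin that grows linearly in $k$. The improvement is possible because almost all of the estimation error is common to all covariates and does not affect their ranking.

### 1.2. Paper organization

Section 2 describes the model and the kernel, and Section 3 defines the scores. Section 4 discusses the dual program and the tuning. Section 5 states the results, Section 6 gives examples, and Section 7 lists the limitations. The proofs are in the Appendix.

## 2. Motivation and background

### 2.1. Motivation

Let $\mathbf x$ be uniform on $\{-1,1\}^p$, and write $x_S=\prod_{l\in S}x_l$. Suppose that the active set $\mathcal A^*$ is a union of disjoint *blocks* of size $k\ge2$, and that the law of $y$ given $\mathbf x$ depends only on the products $x_B$ over the blocks $B$. A block may affect the location, the scale or any other feature of this law.

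The response is then independent of any $k-1$ covariates. The model therefore isolates the ability of a method to screen jointly.

### 2.2. Reproducing kernel

Let $K(\mathbf x',\mathbf x)=\exp\{-\|\mathbf x'-\mathbf x\|^2/(2\sigma^2)\}$ and $t=\tanh(\sigma^{-2})$. On the hypercube,

$$
K(\mathbf x',\mathbf x)=\prod_{l=1}^p\frac{1+tx_l'x_l}{1+t}=\sum_S\mu_{|S|}x'_Sx_S,\qquad \mu_r=\frac{t^r}{(1+t)^p}.
$$

The derivative in $x_l$ is $\partial_lK=\sigma^{-2}(x'_l-x_l)K$. Since $(z-1)(1+tz)=(1-t)(z-1)$ for $z=\pm1$, every $Q=\sum_i\alpha_iK(\mathbf x_i,\cdot)$ with $\sum_i\alpha_i=0$ satisfies

$$
x_l\,\partial_lQ(\mathbf x)=c_\sigma\sum_Sd_l(S)\mu_{|S|}\Big(\sum_i\alpha_ix_{iS}\Big)x_S. \tag{2.1}
$$

Here $c_\sigma=(1-t)/(t\sigma^2)$, which tends to one as $\sigma\to\infty$. The multiplier $d_l(S)$ equals $1$ if $l\in S$, equals $0$ if $S=\emptyset$, and equals $-t$ otherwise.

## 3. Methodology

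### 3.1. Sparsity learning

Let $(\mathbf x_i,y_i)$, $i\le n$, be independent copies of $(\mathbf x,y)$, with kernel matrix $\mathbf K$. Fix a set $\mathcal T\subset(0,1)$ of $m$ quantile levels. For each $\tau\in\mathcal T$, let $\widehat{\boldsymbol\alpha}_\tau$ solve the dual program [10], [1, (4.1)],

$$
\min_{\boldsymbol\alpha}\ \tfrac12\boldsymbol\alpha^T\mathbf K\boldsymbol\alpha-\boldsymbol\alpha^T\mathbf y
\quad\text{s.t.}\quad C(\tau-1)\le\alpha_i\le C\tau,\quad \sum_i\alpha_i=0. \tag{3.1}
$$

Put $\widehat Q_\tau=\sum_i\widehat\alpha_{\tau,i}K(\mathbf x_i,\cdot)$ and $\widehat g_{l,\tau}=\partial_l\widehat Q_\tau$. We compare the scores

$$
T_l^{\rm emp}=\frac1m\sum_{\tau}\frac1n\sum_{i=1}^n\widehat g_{l,\tau}(\mathbf x_i)^2,\qquad
T_l^{\rm pop}=\frac1m\sum_{\tau}E_{\mathbf x}\,\widehat g_{l,\tau}(\mathbf x)^2.
$$

The first is the score of [1], and the second uses the true design distribution. We write $T_l$ for either score and $a^*$ for its exponent in (1.1). The selected set is $\widehat{\mathcal A}=\{l:T_l>v_n\}$.

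### 3.2. Distributed computing

In the scheme of [1, Section 3.2], each of $J$ machines computes the scores $T_l^{\rm emp}$ from its own sample, and the averages are thresholded. When discussing this scheme, we let $n$ denote the sample size of one machine.

## 4. Computational issues

### 4.1. The dual optimization

Suppose that $n\approx p^a$, $j=\lfloor a\rfloor$ and $p/\sigma^2\to\kappa$. The degrees above $j$ contribute

$$
\gamma_p=\sum_{r>j}\binom pr\mu_r\ \longrightarrow\ \gamma=P\{\mathrm{Poisson}(\kappa)>j\}
$$

to each diagonal entry of $\mathbf K$, and this contribution smooths the check loss. Let $F$ be the marginal distribution function of $y$. Choose a *window* $I_\tau=(z_\tau,z_\tau+\gamma C)$ over which the average of $F$ is $\tau$, and define

$$
\psi^*_\tau(y)=\min\{(y-z_\tau)_+,\gamma C\}-(1-\tau)\gamma C.
$$

Then $E\psi^*_\tau(y)=0$. The proof of Lemma 3 shows that, under the conditions below, the box constraints in (3.1) bind exactly for the responses outside the window.

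### 4.2. Tuning procedure

The common part of the scores can greatly exceed their differences, so we use the threshold

$$
v_n=\min_lT_l+\frac{\max_lT_l-\min_lT_l}{\log p}. \tag{4.1}
$$

It requires no knowledge of $k$ or $|\mathcal A^*|$.

In [1], $\sigma$ is the median pairwise distance. The squared distances are pairwise independent with law $4\,\mathrm{Bin}(p,1/2)$, whose central atoms have mass of order $p^{-1/2}$. By Chebyshev's inequality, for $n\ge p$ the median takes one of at most three deterministic values with probability tending to one. Each has $p/\sigma^2\to1/2$. Theorems 2 and 3 therefore also hold for this rule.

## 5. Asymptotic results

All limits are taken as $p\to\infty$. We write $X\prec Y$ if $P(|X|>p^\epsilon Y)=O(p^{-A})$ for all $\epsilon,A>0$. The following conditions give an expansion of the scores.

**Condition 1.** The model of Section 2.1 holds. The blocks, and the law of $y$ given the block products, do not depend on $p$.

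**Condition 2.** We have $n=\lceil p^a\rceil$ with $a=j+\delta$, where $j\in\{1,\dots,k-1\}$ and $0<\delta<1$. The parameter $C>0$ is fixed, and $p/\sigma^2\to\kappa\in(0,\infty)$.

**Condition 3.** For each $\tau\in\mathcal T$, neither endpoint of $I_\tau$ lies in the support of $y$, and $\min_{\mathbf x}P(y\in I_\tau\mid\mathbf x)>0$.

Condition 2 places the sample size below what prediction requires. Condition 3 keeps the binding constraints stable. Section 6 verifies it for count responses and all but countably many $C$.

For $l\in\mathcal A^*$, let $B(l)$ be the block containing $l$, and set $\beta_l=m^{-1}\sum_\tau\{E\psi_\tau^*(y)x_{B(l)}\}^2$. Put $s_r=1$ for $r\le j$ and $s_r=n\mu_r/\gamma_p$ for $r>j$, so that $s_k\asymp p^{a-k}$. Define

$$
\Delta=s_k^2+2\zeta s_k,\qquad
\zeta=\begin{cases}\binom{p-1}{j}s_{j+1}/n\asymp p^{-1}&\text{for }T^{\rm emp},\\ 0&\text{for }T^{\rm pop}.\end{cases}
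$$

Finally, let

$$
\omega_r=s_r^2p^{(r-1)/2}/n,\qquad \omega^2=\omega_j^2+\omega_{j+1}^2,\qquad \eta=p^{-\min(\delta,1-\delta)}.
$$

**Theorem 1.** *Suppose Conditions 1–3 hold. Then $T_l=M+\Delta_l+\varepsilon_l$, where the random variable $M$ does not depend on $l$,*

$$
\Delta_l=\begin{cases}(\beta_l+o(1))\Delta+O(\eta p^{-k/2}),&l\in\mathcal A^*,\\0,&l\notin\mathcal A^*,\end{cases}
\qquad\text{and}\qquad \max_l|\varepsilon_l|\prec\omega+\eta^{1/2}\Delta.
$$

*Moreover, $\operatorname{Var}_{\mathbf x}\widehat Q_\tau(\mathbf x)\prec\eta$ for each $\tau$.*

Theorem 1 explains the advantage of the empirical norm. The fit shrinks the interaction by the factor $s_k$, so the $\mathcal L^2$-norm sees a signal of size $s_k^2$. At a training point, the gradient also contains a term of order $1/p$ proportional to that point's own dual coefficient. This coefficient is correlated with the interaction, so squaring produces the signal $2\zeta s_k$. The cross term is essentially a multiple of the statistic added in [12], which the empirical norm thus already contains.

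Selection requires one more condition, saying that the chosen levels see every block.

**Condition 4.** $\beta_l>0$ for all $l\in\mathcal A^*$.

**Theorem 2.** *Suppose Conditions 1–4 hold and $a>a^*$. With the threshold (4.1), $P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

**Theorem 3.** *Suppose Conditions 1–4 hold and $a\le a^*$. Let $N^+$ be the number of noise covariates whose scores exceed every active score. Then*

$$
\lim_{\epsilon\downarrow0}\limsup_{p\to\infty}P(N^+\le\epsilon p)=0.
$$

Theorem 3 rules out every threshold, however it is tuned. It also rules out screening, since with probability tending to one the top $o(p)$ scores include no active covariate. For $k\ge5$ and $a_{\rm emp}<a\le a_{\rm pop}$, the same fitted functions give exact recovery under the empirical norm and fail in this way under the $\mathcal L^2$-norm.

We next turn to the distributed scheme. Put $\vartheta=\min(\delta,3-3\delta)$.

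**Theorem 4.** *Suppose Conditions 1–4 hold, $k/2+1<a<k-1$, and $J=\lceil p^b\rceil$ with $b\ge0$. The averaged empirical scores satisfy the conclusion of Theorem 2 if*

$$
3a+b+\vartheta>2k+1,
$$

*and the conclusion of Theorem 3 otherwise.*

On this boundary, the total sample size has exponent $a+b=(2k+1+2b-\vartheta)/3$. Using $J$ machines thus multiplies the required total by roughly $J^{2/3}$.

The same analysis applies to the squared loss, used in [4, 12].

**Corollary 1.** *Suppose Conditions 1–2 hold, $y$ has finite moments of all orders, and $E(yx_B)\ne0$ for each block $B$. Compute the scores from the minimizer of $\sum_i\{y_i-\alpha_0-Q(\mathbf x_i)\}^2+\lambda_0\|Q\|_K^2$, with $\lambda_0>0$ fixed. Then Theorems 2–4 hold with the same exponents and without Conditions 3–4.*

## 6. Examples

**Example 1 (Count response).** Let $y$ be integer-valued, let its conditional laws have a common support, and suppose no $\tau\in\mathcal T$ is a value of $F$. For an integer $i$, the function $c\mapsto\int_i^{i+c}(F-\tau)$ is convex, vanishes at zero, and vanishes on no interval. It therefore has at most one positive zero. The same holds for the concave function $c\mapsto\int_{i-c}^i(F-\tau)$. Hence the windows have noninteger endpoints for all but countably many $C$. Each window has positive probability because $F-\tau$ changes sign in it, so Condition 3 holds.

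For instance, let $y$ be conditionally Poisson with mean $\exp(x_{B_1}+x_{B_2})$. If $F_\pm$ is its distribution function given $x_B=\pm1$, then $E\psi_\tau^*(y)x_B=\frac12\int_{I_\tau}(F_--F_+)>0$. Condition 4 holds as well.

**Example 2 (Heterogeneous model).** Let $y\in\{-1,0,1\}$ with

$$
P(y=1\mid\mathbf x)=P(y=-1\mid\mathbf x)=(2+x_1\cdots x_k)/8.
$$

The conditional mean is zero. For $\mathcal T=\{0.8\}$ and any $C\le1$, the window is $(1-0.8\gamma C,\,1+0.2\gamma C)$ and $\beta_l=(\gamma C/10)^2$. Conditions 3 and 4 hold for every $a$ allowed by Condition 2.

## 7. Summary

This paper determines when gradient thresholding finds a pure interaction, and shows that evaluating gradients on the training sample can be polynomially better than integrating them exactly.

The results concern binary designs, disjoint interactions of a common order and noninteger $a$. For the check loss, Condition 3 excludes responses with an everywhere positive density. Such responses can be rounded first, which preserves Condition 1, but the unrounded case is not settled here. The lower bounds apply to this method under the tuning of Condition 2. They are not information-theoretic, since a search over all $k$-subsets needs only $O(\log p)$ observations.

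## Appendix: Technical proofs

Throughout, $p$ is large and implied constants do not depend on $p$ or $l$. We use three published results.

**Lemma 1.** *(a) (Hypercontractivity [8, Section 3.2].) Let $z_1,z_2,\dots$ be independent. Give each a finite-dimensional space of functions having all moments, with the pairs of law and space taken from a fixed finite list. If $X$ is a linear combination of products of at most $d$ such functions of distinct variables, then $\|X\|_q\le C_q^d\|X\|_2$ for $q\ge2$.*

*(b) (Matrix Bernstein inequality [11].) If $Y_1,\dots,Y_n$ are i.i.d. symmetric $D\times D$ matrices with $\|Y_i\|\le D$ and $\|EY_i^2\|\le D$, then $P(\|n^{-1}\sum_iY_i-EY_1\|\ge u)\le2De^{-nu^2/(4D)}$ for $0<u\le1$.*

*(c) ([5, Theorem 1].) If $X_p$ has mean zero and variance one, and each of its cumulants of order at least some fixed $q_0$ tends to zero, then $X_p\to N(0,1)$ in distribution.*

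Let $\mathcal B$ be the family of unions of blocks, including $\emptyset$. It is closed under the symmetric difference $\triangle$, its nonempty members have size at least $k>j$, and

$$
E\{h(y)x_S\}=0\qquad\text{for all integrable }h\text{ and all }S\notin\mathcal B. \tag{A.1}
$$

Call $S$ *low* if $|S|\le j$ and *high* otherwise, and write $s_S=s_{|S|}$. We have $s_S\lesssim\eta$ for high $S$, and $\sum_{S\supset U}\mu_{|S|}\le t^{|U|}$. Thus, for $U$ of bounded size,

$$
\frac1n\sum_{S\supset U}s_S\lesssim p^{-|U|},\qquad \frac1n\sum_{S\supset U}s_S^2\lesssim\eta p^{-|U|}. \tag{A.2}
$$

In particular, the first sum gains a factor $\eta$ when restricted to low sets. The sums $\rho_i=n^{-1}\sum_S|d_l(S)s_S|^i$ satisfy

$$
\rho_1,\rho_2\lesssim p^{-1},\qquad \rho_4\lesssim n\omega^2,\qquad \rho_3\le(\rho_2\rho_4)^{1/2}. \tag{A.3}
$$

Since $\omega_j\asymp p^{-(j+1)/2-\delta}$ and $\omega_{j+1}\asymp p^{\delta-2-j/2}$, we also have

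$$
\omega\ge n^{-1},\qquad n^{-1}p^{-2}\lesssim\eta\omega^2,\qquad \eta p^{-k/2}\lesssim\omega+\eta s_k^2. \tag{A.4}
$$

For the last bound, note that $p^{-\delta-k/2}\lesssim\omega_j$. Also, $p^{\delta-1-k/2}$ is $O(\omega_{j+1})$ if $k\ge j+2$ and $O(p^{-\delta}s_k^2)$ if $k=j+1$.

Consider a connected multigraph $G$ of bounded size, with $|G|$ vertices and $\chi$ edges outside a spanning tree. Label each edge $e$ by a set $S_e$. A labeling is *admissible* if the symmetric difference of the labels at each vertex, counting loops twice, belongs to $\mathcal B$. For edge weights $c_e$, define

$$
\Sigma(G)=n^{-\chi}\sum_{\rm admissible}\ \prod_e|c_e(S_e)|.
$$

**Lemma 2.** *In an admissible labeling, the labels across any cut have symmetric difference in $\mathcal B$. For any spanning tree, the labels off the tree determine the rest up to $O(1)$ choices. Consequently,*

$$
\Sigma(G)\lesssim\prod_{e\ \text{off the tree}}\Big(\frac1n\sum_S|c_e(S)|\Big)\prod_{e\ \text{on the tree}}\max_S|c_e(S)|.
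$$

**Proof of Lemma 2:** For the first claim, take the symmetric difference of the vertex conditions on one side of the cut. For the second, apply the first to the fundamental cut of each tree edge. ■

In particular, the label of a bridge belongs to $\mathcal B$. We will also apply Lemma 2 after restricting the labels of some edges.

Until Lemma 6, we treat one quantile level and suppress $\tau$. Let $w(y)=1\{y\in I\}$ and $\bar w=Ew$. Define $\psi(y)$ to be $y-\bar y$ on $I$, $\gamma_pC\tau$ above $I$, and $\gamma_pC(\tau-1)$ below $I$. The constant $\bar y$ is chosen so that $E\psi=0$. Then $\psi\to\psi^*$ uniformly on the support of $y$. We also write $\psi$ for the vector $(\psi(y_i))_i$, and put $\langle u,u'\rangle_n=u^Tu'/n$.

Let $\Phi=(x_{iS})$ have its columns indexed by the low sets, and put

$$
W=\operatorname{diag}(w(y_i)),\qquad H=E(\Phi^TW\Phi/n),\qquad V=\Phi^TW\Phi/n-H.
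$$

On the low sets, let $D_l=\operatorname{diag}(d_l(S))$, and let $\Lambda$ be diagonal with $\Lambda_\emptyset=0$ and $\Lambda_S=\gamma_p/(n\mu_{|S|})\lesssim\eta$ otherwise. Let $R$ have zero diagonal and off-diagonal entries $n^{-1}\sum_{S\text{ high}}s_Sx_{iS}x_{i'S}$. Define $R_l$ in the same way with $d_l(S)s_S$ in place of $s_S$.

Condition 3 gives $\|H^{-1}\|\lesssim1$. By (A.1), $H$ is block diagonal according to $S\setminus\mathcal A^*$, and its diagonal blocks come from a fixed finite list that includes the scalar $\bar w$. Hence there is a fixed polynomial $\pi$ with $\pi(H)=H^{-1}$ and $\pi(\bar w)=1/\bar w$. Starting from zero, consider the iteration

$$
\theta'=\pi(H)\{\Phi^T(\psi-WRu)/n-(V+\Lambda)\theta\},\qquad u'=\psi-W\Phi\theta'-WRu. \tag{A.5}
$$

For the two scores, respectively, consider the expressions

$$
\|\Phi D_l\theta+R_lu\|_n^2+2\zeta\langle u,\Phi D_l\theta+R_lu\rangle_n, \tag{A.6}
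$$

$$
E_{\mathbf x}\Big\{\sum_{S\text{ low}}d_l(S)\theta_Sx_S+\sum_{S\text{ high}}d_l(S)s_Sx_S\frac1n\sum_iu_ix_{iS}\Big\}^2. \tag{A.7}
$$

Let $\widetilde T_l$ be the relevant expression after $L$ steps of (A.5), with all sums over high sets restricted to $|S|\le L$.

**Lemma 3.** *Suppose Conditions 1–3 hold. For each $A>0$, there are a fixed $L\ge|\mathcal A^*|$ and a random variable $M_0$ such that $\max_l|c_\sigma^{-2}T_l-M_0-\widetilde T_l|\prec p^{-A}$. Also, $\operatorname{Var}_{\mathbf x}\widehat Q\prec\eta$.*

**Proof of Lemma 3:** Lemma 1(b) gives $\|V\|\prec\eta^{1/2}$ and $\|\Phi\|\prec n^{1/2}$. Applying Lemma 1(a) degree by degree gives $\|R_{12}\|_q^2\lesssim p^{-j-1}\lesssim\eta/n$. It also shows that truncation changes the entries of $R$ and $R_l$ by $\prec p^{-L/2}$.

Expand $E\operatorname{tr}R^{2q}$ according to the multigraph $G$ traced by the indices. Each $G$ contributes $O(n\eta^{|G|-1})$ by Lemma 2, and $O(n^{|G|}(\eta/n)^q)$ by Hölder's inequality. Use the first bound when $|G|>q$ and the second otherwise. This gives $E\operatorname{tr}R^{2q}\lesssim n\eta^q$ for every $q$, so $\|R\|\prec\eta^{1/2}$.

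The linear part of (A.5) therefore has norm $\prec\eta^{1/2}$ with respect to $\|\theta\|+\|u\|_n$. Its fixed point satisfies

$$
u=\psi-Wf,\qquad f:=\Phi\theta+Ru,\qquad \Phi^Tu/n=\Lambda\theta. \tag{A.8}
$$

For large fixed $L$, the truncated iterate approximates this fixed point within any prescribed negative power of $p$.

We apply Lemma 1(a) to the independent variables $(\mathbf x_{i,\mathcal A^*},y_i)$ and $x_{il}$, $l\notin\mathcal A^*$. For the former, use the span of the products of $x_U$, $U\subset\mathcal A^*$, with $w$, $wy$, $wy^2$ and the indicators of the two sides of $I$. Both $\widetilde T_l$ and the coordinates of the truncated iterates have bounded degree in this sense.

Since $E\|\Phi^T\psi/n\|^2\lesssim\eta$, we obtain $\|u\|_n\prec1$ and $\|\theta\|+\|f\|_n\prec\eta^{1/2}$. Let $\tilde f$ be the truncated version of $f$, whose moments are polynomially bounded. By exchangeability, $E\tilde f_i^2=E\|\tilde f\|_n^2\lesssim p^\epsilon\eta$ for every $\epsilon>0$. Lemma 1(a) now yields $\max_i|f_i|\prec\eta^{1/2}$.

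Set $\boldsymbol\alpha=u/\gamma_p$. By (A.8), $\sum_i\alpha_i=0$, and the residual with intercept $\bar y+\theta_\emptyset$ is

$$
y_i-\bar y-\theta_\emptyset-(\mathbf K\boldsymbol\alpha)_i=y_i-\bar y-f_i-u_i.
$$

By Condition 3, the support of $y$ has positive distance from the endpoints of $I$. Thus, when $\max_i|f_i|$ is small:

- for $y_i\in I$, the residual is zero and $\alpha_i$ is strictly inside its box;
- for $y_i$ above $I$, the residual is positive and $\alpha_i=C\tau$;
- for $y_i$ below $I$, the residual is negative and $\alpha_i=C(\tau-1)$.

These are the optimality conditions of (3.1). All minimizers give the same $\widehat Q$, by strict convexity of $\|Q\|_K^2$.

Pair each high $S\not\ni l$ with $S\cup\{l\}$. The paired terms cancel in $n^{-1}\sum_{S\text{ high}}d_l(S)s_S$, leaving $\binom{p-1}{j}s_{j+1}/n$. Hence (2.1) gives

$$
x_{il}\,\widehat g_l(\mathbf x_i)=c_\sigma(\Phi D_l\theta+R_lu+\zeta u)_i,
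$$

with the value of $\zeta$ for the empirical score. So $c_\sigma^{-2}T_l^{\rm emp}$ equals (A.6) plus $M_0=\zeta^2\|u\|_n^2$. Likewise, $c_\sigma^{-2}T_l^{\rm pop}$ equals (A.7), in which the degrees above $L$ contribute $O(n^2p^{-L}\|u\|_n^2)$. All operators involved have norm $O(n)$, so the first claim follows for large $L$. Finally,

$$
\operatorname{Var}_{\mathbf x}\widehat Q\le\|\theta\|^2+s_{j+1}(1+\|R\|)\|u\|_n^2\prec\eta.\qquad ■
$$

We next expand $\widetilde T_l$. A *chain* is a path with positions $0,\dots,r$ and edges $1,\dots,r$. The weight $c_e(S)$ of a *low edge* is $1\{|S|\le j\}$, possibly times a power of $\Lambda_S$. The weight of a *high edge* is $s_S1\{j<|S|\le L\}$. A *marked* edge has the further factor $d_l(S)$.

Each position $v$ has a function $h_v$ and a signed measure $\nu_v$ on observation indices. The measure is of one of three kinds:

- *empirical*: uniform on $\{1,\dots,n\}$;
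- *auxiliary*: a unit mass on a fresh observation used only by that position;
- *centered*: the empirical measure minus the auxiliary one.

With $S_0=S_{r+1}=\emptyset$, the value of the chain is

$$
X=\sum_{S_1,\dots,S_r}\prod_ec_e(S_e)\int E_{\rm aux}\prod_vh_v(y_{i_v})\,x_{i_v,S_v\triangle S_{v+1}}\prod_v\nu_v(di_v),
$$

where the integral is restricted so that the two indices of each high edge differ.

Multiply out (A.5)–(A.7). Sample averages create empirical positions, each $H$ creates an auxiliary position, and each $V$ creates a centered position. Thus $\widetilde T_l$ is a fixed linear combination of chains with two marks, plus $\zeta$ times such a combination of chains with one mark.

The ends of every chain are empirical with $h_v=\psi$. Two marks always meet at a position with $h_v=1$, which is empirical in (A.6) and auxiliary in (A.7). All other positions have $h_v=w$. Call a chain *principal* if it has no factor $\Lambda$, no centered position and no unmarked high edge. The principal chains are exactly those produced by the first iterate,

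$$
\theta^{(1)}=\pi(H)\Phi^T\psi/n,\qquad u^{(1)}=\psi-W\Phi\theta^{(1)}. \tag{A.9}
$$

To take the expectation of a product of $q$ chains, merge the positions that have equal indices. This produces a multigraph with no high loops, called a *diagram*. The expectation factors over its vertices. The factors are bounded, and by (A.1) their product vanishes unless the labeling is admissible.

For a connected diagram $G$ formed from $N$ positions, the corresponding index assignments have total absolute mass $O(n^{|G|-N})=O(n^{1-q-\chi})$. Its contribution is therefore

$$
O\big(n^{1-q}\Sigma(G)\big). \tag{A.10}
$$

An unmerged centered position gains a further factor $O(1/n)$. Indeed, its empirical and auxiliary parts have the same expectation, and their masses are $1-O(1/n)$ and $1$. Note also that a marked bridge has weight at most $s_k$, since its label is in $\mathcal B$ and $d_l(\emptyset)=0$.

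**Lemma 4.** *Suppose Conditions 1–3 hold. For $l\in\mathcal A^*$ and $l'\notin\mathcal A^*$,*

$$
E\widetilde T_l-E\widetilde T_{l'}=\{E\psi(y)x_{B(l)}\}^2\Delta+O(\eta\Delta+\eta p^{-k/2}).
$$

**Proof of Lemma 4:** Call an admissible labeling *neutral* if, at each vertex, the labels of the edges other than bridges have empty symmetric difference. We split the contributions into three classes.

*Labelings that are not neutral.* Replace the bridge labels by $\emptyset$, which preserves admissibility. Some vertex cut now has nonempty symmetric difference. The fundamental cuts of a spanning tree generate all cuts, so one of them has a nonempty symmetric difference $B\in\mathcal B$. This cut has connected sides and is not a single bridge. It therefore has at least two edges, none of which is a bridge.

Fix the cut, the set $B$, and the intersections $S_e\cap B$ along the cut. There are $O(1)$ possibilities, and the sizes of the intersections sum to at least $k$. Choose a spanning tree that crosses the cut only at an edge with the smallest intersection. The other intersections then have total size at least $k/2$.

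If this total exceeds $k/2$, Lemma 2 and (A.2) give $O(p^{-(k+1)/2})=O(\eta p^{-k/2})$. If it equals $k/2$, then $|B|=k$ and the cut has two edges, each containing half of $B$. Their labels $S$ and $S\triangle B$ have equal size, so together they have weight $O(s_S^2)$. The second bound in (A.2) again gives $O(\eta p^{-k/2})$.

*Neutral labelings with no marked bridge.* The vertex factors depend only on the bridge labels. Exchanging $l$ and $l'$ in all other labels preserves neutrality and sizes, and turns $d_l$ into $d_{l'}$. These contributions cancel exactly in the difference.

*Neutral labelings with a marked bridge.* We estimate these for an arbitrary index $l$. The marked bridge gives a factor $s_k$. A chain with one mark also has the prefactor $\zeta$, and a second marked bridge gives another $s_k$.

Suppose instead that the second mark is not a bridge. If its label omits $l$, it gives a factor $t\asymp p^{-1}$. If its label contains $l$, neutrality forces a cycle of edges whose labels contain $l$. Every spanning tree omits one of them, so (A.2) gives a factor $p^{-1}$ for any choice of tree. This case does not occur in (A.7), where the marks meet at a vertex of degree two and so are both bridges or both not. Hence every diagram in this class contributes $O(\Delta)$.

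A further factor $\eta$ is gained in each of the following cases.

1. The chain contains $\Lambda$.
2. Some high edge is not a marked bridge. It is not a loop, so it can be placed on the tree.
3. Case 2 fails and the diagram has a cycle. Then there are edges off the tree, and all of them are low.
4. The diagram has no cycle and contains a centered position, which is then unmerged.

What remains are principal chains with no merged positions. Their low edges are bridges and so have label $\emptyset$. A low end edge then gives the factor $E\psi=0$, which removes every term involving $\theta^{(1)}$. Only the terms with $\theta=0$ and $u=\psi$ survive. They contribute

$$
\sum_{B\in\mathcal B}\{E\psi(y)x_B\}^2\{d_l(B)^2s_B^2+2\zeta d_l(B)s_B\}+O(\Delta/n).
$$

This equals $\{E\psi(y)x_{B(l)}\}^2\Delta+O(\Delta/p)$ for an active index, and $O(\Delta/p)$ for a noise index. ■

Put $\xi_S=n^{-1}\sum_i\psi(y_i)x_{iS}$, $\bar s_j=1/\bar w$ and $\bar s_{j+1}=s_{j+1}$. Define

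$$
Z_{l,r}=\bar s_r^2\sum_{S\ni l,\ |S|=r}\xi_S^2,\qquad Z_l=Z_{l,j}+Z_{l,j+1}.
$$

**Lemma 5.** *Suppose Conditions 1–3 hold. Then $\operatorname{Var}\widetilde T_l\lesssim\omega^2+\eta s_k^4$ for every $l$. For $l\notin\mathcal A^*$, we also have $\operatorname{Var}(\widetilde T_l-Z_l)\lesssim\eta(\omega^2+s_k^4)$.*

**Proof of Lemma 5:** Call a term *negligible* if it is $O(\eta(\omega^2+s_k^4))$. By (A.4), $n^{-1}p^{-2}$ is negligible.

In the covariance of two chains, assignments with no shared index cancel. The other assignments give connected diagrams, minus products of expectations of size $O(n^{-1}\Sigma(G)\Sigma(G'))$, where $G$ and $G'$ are diagrams of the separate chains. Since $\Sigma\lesssim1$ always, a chain with one mark has variance $O(1/n)$. It is negligible after multiplication by $\zeta$.

For a single chain with two marks, $\Sigma(G)\lesssim p^{-1}+s_k^2$, since either one mark can be left off the tree or both are bridges. The products of expectations are thus negligible.

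It remains to bound $n^{-1}\Sigma(G)$ for connected diagrams with four marks. If some spanning tree omits two marks, this is $O(n^{-1}\rho_1^2)$, which is negligible. Otherwise, let $i$ be the number of marks that are not bridges. Any two of these form a cut, so their labels differ by a member of $\mathcal B$. For $i\ge1$, leave one of them off the tree. Lemma 2 and Hölder's inequality give

$$
n^{-1}\Sigma(G)\lesssim n^{-1}s_k^{4-i}\rho_i.
$$

For $i=0$, the bound is $s_k^4/n$. By (A.3) and (A.4), the bound is $O(p^{-1}s_k^2\omega)$ for $i=1,2$ and $O(p^{-1/2}s_k\omega^{3/2})$ for $i=3$. All of these are negligible. For $i=4$, the bound is $O(\omega^2)$, which proves the first claim.

Now let $l\notin\mathcal A^*$ and $i=4$. A factor $\Lambda$ gains $\eta$. So does an unmarked high edge, which can be placed on the tree. If neither is present and $\chi\ge2$, an unmarked low edge lies off the tree and gains $\eta$.

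We may therefore assume that $\chi=1$ and all unmarked edges are low. An unmerged end would be attached by a low bridge and give $E\psi=0$, so all four ends are merged. Since $N-|G|=2$, the ends are paired across the two chains, in one of two ways, and nothing else is merged. A centered position now gains $1/n$. Thus only pairs of principal chains remain, joined into a single cycle.

Labels on this cycle differ by members of $\mathcal B$, so either all contain $l$ or none does. If none does, the contribution is $O(t^4/n)$. If all do and the labels are not all equal, some label contains both $l$ and an element of $\mathcal A^*$. Leaving that edge off the tree gives $O(n^{-1}p^{-2})$. Hence, up to negligible terms,

$$
\operatorname{Cov}(X,X')=2n^{-2}(E\psi^2)^2\sum_{S\ni l}\phi_X(S)\phi_{X'}(S). \tag{A.11}
$$

Here $\phi_X(S)=\prod_ec_e(S)\prod_{0<v<r}Eh_v$ for a principal chain, and $\phi_X=0$ otherwise. Extend $\phi$ linearly. By (A.9), for $S\ni l$ the two-mark part of $\widetilde T_l$ has $\phi(S)=\pi(\bar w)^2=\bar w^{-2}$ if $S$ is low, and $\phi(S)=s_S^2$ if $j<|S|\le L$.

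Each $Z_{l,r}$ has the form of a principal two-edge chain with an auxiliary middle position and weights $\bar s_r1\{l\in S,|S|=r\}$. These weights are $O(|d_l(S)|s_S)$, which is the only property of marks used above. So (A.11) applies to $\widetilde T_l-Z_l$. Its main term is of order at most

$$
n^{-2}\sum_{S\ni l,\ |S|\notin\{j,j+1\}}s_S^4\lesssim\omega^2/p,
$$

which is negligible. ■

From now on, $M_0$, $\widetilde T_l$ and $Z_{l,r}$ denote averages over the quantile levels. Lemmas 3–5 extend to these averages by linearity and the triangle inequality.

**Lemma 6.** *Suppose Conditions 1–4 hold, and let $\mathcal N$ be a fixed finite set of noise indices. For every $c>0$,*

$$
\lim_{|\mathcal N|\to\infty}\limsup_{p\to\infty}P\Big(\max_{l\in\mathcal N}(Z_l-EZ_l)\le c\omega\Big)=0.
$$

**Proof of Lemma 6:** If $S$ and $S'$ each contain a noise index, then $\xi_{S,\tau}$ and $\xi_{S',\tau'}$ have mean zero, and

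$$
\operatorname{Cov}(\xi_{S,\tau}^2,\xi_{S',\tau'}^2)=2n^{-2}\{E\psi_\tau\psi_{\tau'}x_{S\triangle S'}\}^2+O(n^{-3}).
$$

Since $p^j=o(n)$, the remainders contribute $o(\omega_r\omega_{r'})$ to $\operatorname{Cov}(Z_{l,r},Z_{l',r'})$. The main terms are nonnegative and vanish unless $S\triangle S'\in\mathcal B$. By Condition 4, $E\psi_\tau^2$ is bounded away from zero for some $\tau$. Thus $\operatorname{Var}Z_{l,r}\asymp\omega_r^2$ and $\operatorname{Var}Z_l\asymp\omega^2$. For $l\ne l'$, a nonzero main term requires both sets to contain both indices, so the covariance is $o(\omega_r\omega_{r'})$.

Next consider a joint cumulant of order $q$ of the variables $Z_{l,r}/s_r^2$. By the formula of [6], a joint cumulant of products is a sum over those partitions of the factors that connect the products. Each term is the product of the joint cumulants of the parts.

View each $\xi_S^2$ as an edge labeled $S$ and each part as a vertex. This gives a connected multigraph with $q$ edges. A part with $i$ factors has cumulant $O(n^{1-i})$, and by (A.1) the term vanishes unless the labeling is admissible. Each label has at most $p^j\le n$ possible values. By Lemma 2, the joint cumulant is $O(n^{|G|-2q+\chi})=O(n^{1-q})$.

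It follows that the joint cumulants of the $Z_{l,r}/\omega_r$ with $r\ge2$ are $O(np^{-q/2})$, which tends to zero for $q>2a$. We apply Lemma 1(c) and the Cramér–Wold device, in three cases.

- If $j\ge2$, the standardized $Z_l$, $l\in\mathcal N$, converge to independent normal variables.
- If $j=1$ and $\delta\ge3/4$, the same holds for the $Z_{l,2}$. Here $\omega_2\asymp\omega$ and $Z_{l,1}-EZ_{l,1}\ge-O(\omega)$.
- If $j=1$ and $\delta<3/4$, then $\omega\asymp1/n$ and $\omega_2=o(\omega)$. By the multivariate central limit theorem, the $nZ_{l,1}$ converge to independent copies of a nonzero sum of squared Gaussian variables.

In each case, the limits are independent, identically distributed and unbounded above. The claim follows. ■

**Proof of Theorem 1:** By symmetry, $E\widetilde T_{l'}$ is the same for all noise indices $l'$. Set

$$
M=c_\sigma^2(M_0+E\widetilde T_{l'}),\qquad \Delta_l=c_\sigma^2(E\widetilde T_l-E\widetilde T_{l'}).
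$$

Lemma 4 gives the formula for $\Delta_l$. Lemmas 5 and 1(a), with a union bound, give $\max_l|\widetilde T_l-E\widetilde T_l|\prec\omega+\eta^{1/2}\Delta$. Lemma 3 with $A>a$ completes the proof. ■

**Proof of Theorem 2:** We have $\omega^2\asymp p^{-a-1-\vartheta}$. Hence

$$
\frac{s_k^4}{\omega^2}\asymp p^{\,5a+\vartheta-(4k-1)},\qquad \frac{(s_k/p)^2}{\omega^2}\asymp p^{\,3a+\vartheta-(2k+1)}. \tag{A.12}
$$

The functions $5a+\vartheta=5j+\min(6\delta,3+2\delta)$ and $3a+\vartheta=3j+\min(4\delta,3)$ are continuous and nondecreasing in $a$.

Write $4k-1=5j_1+r_1$ with $0\le r_1\le4$, and $2k+1=3j_2+r_2$ with $0\le r_2\le2$. The first exponent in (A.12) is positive exactly when $a>j_1+r_1/6$. The second is positive exactly when $a>j_2+r_2/4$. These are the two values in (1.1). Thus $\Delta/\omega$ grows as a positive power of $p$ if $a>a^*$, and is bounded if $a\le a^*$.

Let $a>a^*$. By Theorem 1 and (A.4), there is $c>0$ such that, with probability tending to one, all noise scores equal $M+O(p^{-c}\Delta)$ and all active scores equal $M+(\beta_l+o(1))\Delta$. Then $v_n-M\asymp\Delta/\log p$, so $v_n$ separates the two groups. ■

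**Proof of Theorem 3:** Here $\Delta\lesssim\omega$. Lemmas 3–5 and (A.4) give $\max_{l\in\mathcal A^*}|T_l-M|=O_P(\omega)$. For each fixed noise index, they give

$$
T_l-M=c_\sigma^2(Z_l-EZ_l)+o_P(\omega).
$$

Let $\mathcal E_{\mathcal N}$ be the event that no index in $\mathcal N$ outranks all active indices. By Lemma 6, $\limsup_pP(\mathcal E_{\mathcal N})\to0$ as $|\mathcal N|\to\infty$. The noise indices are exchangeable, so

$$
P(N^+\le\epsilon p)\le P(\mathcal E_{\mathcal N})+\frac{|\mathcal N|\,\epsilon p}{p-|\mathcal A^*|}.
$$

Let $p\to\infty$, then $\epsilon\downarrow0$, and finally $|\mathcal N|\to\infty$. ■

**Proof of Theorem 4:** Take $A>a+b$ in Lemma 3, which then holds on all machines simultaneously. Averaging preserves the means in Lemma 4 and divides the variances in Lemma 5 by $J$. It also preserves the degree required by Lemma 1(a). Since $a>k/2+1$, we have $\Delta\gtrsim p^{a-k-1}\ge p^{-k/2}$, so the error in Lemma 4 is $o(\Delta)$.

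Here $j\ge2$. Averaging leaves correlations unchanged and does not increase the absolute standardized cumulants, so Lemma 6 holds with $\omega/\sqrt J$ in place of $\omega$. The proofs of Theorems 2 and 3 now apply with this replacement. For $a<k-1$, we have $\Delta\asymp s_k/p$, and (A.12) gives

$$
J\Delta^2/\omega^2\asymp p^{\,3a+b+\vartheta-(2k+1)}.\qquad ■
$$

**Proof of Corollary 1:** The coefficients solve $(\mathbf K+\lambda_0\mathbf I)\boldsymbol\alpha+\alpha_0\mathbf 1=\mathbf y$ and $\sum_i\alpha_i=0$. This is (A.8) with $w\equiv1$, $\psi=y-Ey$, and $\gamma_p+\lambda_0$ in place of $\gamma_p$. There are no box constraints to check. The remaining arguments use only the moments of $\psi$, the identity $E\psi=0$, and the fact that $E\psi x_B\neq0$ for each block. ■
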